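# APPROXIMATE SADDLE POINTS BY MAXIMAL CONES

Claude

*Autonomous unpublished manuscript*

## PREFACE

Vályi (1986) showed that, under a Slater-Uzawa condition, every strict approximate solution of a convex problem with values in an order complete vector lattice can be completed to an approximate saddle point with the same error. His proof quotes a vector valued Farkas-Minkowski lemma. This paper gives a short proof of the theorem, that lemma included, from Zorn's lemma and linear algebra. The multipliers are read off from the largest subspace contained in a maximal cone. The method also gives the converse theorem and the algebraic saddle point theorems for non-dominated optima.

## 1. INTRODUCTION

Our purpose is to simplify the proof of the main result of Vályi (1986), Theorem V-2.2.5. (The prefix V refers to the numbering of that paper.) It appears below, with the same hypotheses and conclusion, as Theorem 2.2.3. The case of exact solutions is due to Zowe (1977).

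The difficulty lies in the Farkas-Minkowski lemma, which Vályi takes without proof from Zowe (1976). The usual short route to such lemmas has two stages. First one builds an operator from the problem by taking infima, and proves that it is finite and sublinear. Then one finds a linear minorant by the Hahn-Banach-Kantorovich theorem, which needs a transfinite argument of its own. For this circle of ideas see Neumann (1991) and, in the scalar case, Simons (2007). We replace both stages by one argument, applied directly to the cone generated by the data.

The *statement* of our tool, Proposition 2.1.1, is not new. It is a form of the Hahn-Banach-Kantorovich theorem. The closest results are those on convex relations by Malivert, Penot and Théra (1978), Borwein (1981) and Zălinescu (2008), and on separation in product spaces by Nehse (1978). Its proof adapts two classical ideas: the use of maximal convex sets in the Kakutani-Stone approach to separation (see Holmes (1975)), and the linearity of minimal sublinear functionals (see Fuchssteiner and Lusky (1981)). The contribution is the resulting proof, which we have not found in the literature. Remark 2.2.1 lists the steps it saves.

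Chapter 2 treats strict optima. Section 2.1 contains the maximal cone argument and Section 2.2 the saddle point theorems. The main theorem uses only Propositions 2.1.1, 2.2.1(b) and 2.2.2 and Theorem 2.2.2. Section 2.3 proves the topological variant V-2.2.6 under added continuity assumptions on the data, and shows that it is false if these are simply omitted. Chapter 3 treats non-dominated optima. Vályi's applications to duality are not revisited.

All vector spaces are real. Convex cones contain $0$, and ordering cones are in addition pointed and algebraically closed. We fix vector spaces $X$ and $V$, an ordered vector space $(Z,K)$ with $core(K)\neq\emptyset$, and a vector lattice $(Y,C)$ in which every nonempty set bounded from below has an infimum. The trivial case $Y=\{0\}$ is left aside. Here $core$ and $rcore$ are the algebraic interior and the relative algebraic interior. We write $L$ for linear maps, $L^+$ for positive linear maps, $V'$ for the algebraic dual, and $K^+$, $C^+$ for the cones of positive functionals. The errors $e\in Y$ and $\varepsilon\in\mathbb R$ are nonnegative.

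**Definition 1.1.**

Let $f:X\to Y\cup\{\infty\}$ and $h:X\to Z\cup\{\infty\}$ be proper convex maps, let $l\in L(X,V)$, and put $\Delta=dom\,f\cap dom\,h$. The problem $(MP)$ is to minimize $f$ over

$$F=\{x\in\Delta: h(x)\leqq0,\ l(x)=0\}.$$

Its Lagrangian is

$$\Phi(x,R,S)=f(x)+Rh(x)+Sl(x),\qquad x\in\Delta,\ R\in L^+(Z,Y),\ S\in L(V,Y).$$

Vályi assigns the values $\pm\infty$ outside this domain. They impose no further condition on a saddle point, so all triples below are taken in the domain.

The next definition covers all of his notions of optimality.

**Definition 1.2.**

A *tolerance set* is a set $G\subset Y$ with $G+C\subset G$ and $-C\not\subset G$. A point $x_0\in F$ is a *$G$-solution* if $f(x)-f(x_0)\in G$ for all $x\in F$. A triple $(x_0,R_0,S_0)$ is a *$G$-saddle point* if

(i) $\Phi(x,R_0,S_0)-\Phi(x_0,R_0,S_0)\in G$ for all $x\in\Delta$,

(ii) $\Phi(x_0,R_0,S_0)-\Phi(x_0,R,S)\in G$ for all $R\in L^+(Z,Y)$, $S\in L(V,Y)$.

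For $G=-e+C$ we speak of strict, or $S(e)$-, solutions and saddle points. (Definition V-2.1.1 prints $-C$ for $+C$; the intended sign is clear from Proposition V-2.1.1.)

## 2. STRICT OPTIMA

### 2.1. Maximal Cones

**Definition 2.1.1.**

Let $W$ be a vector space. A convex cone $P\subset W\times Y$ is *consistent* if $(0,y)\in P$ implies $y\geqq0$.

**Proposition 2.1.1.**

Let $P\subset W\times Y$ be a consistent cone whose projection to $W$ is a linear subspace. Then there is $T\in L(W,Y)$ with $Tw\leqq y$ for all $(w,y)\in P$.

*Proof.*

Linear maps extend from subspaces, so we may suppose that the projection is $W$. The union of a chain of consistent cones is a consistent cone. By Zorn's lemma we may therefore enlarge $P$ and suppose it maximal.

Fix $w\in W$. If $(w,y)\in P$ and $(-w,y')\in P$, then $y\geqq-y'$ by consistency. Points of both kinds exist. Hence

$$Tw=\inf\{y:(w,y)\in P\}$$

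exists, and $y'\geqq-Tw$ for every such $y'$. It follows that for all real $t$

$$(tw,y)\in P\quad\Longrightarrow\quad y\geqq t\cdot Tw. \tag{2.1}$$

Indeed, for $t\ne0$ divide by $|t|$, and for $t=0$ use consistency.

Now (2.1) says precisely that the cone $P+\mathbb R\cdot(w,Tw)$ is consistent. By maximality $\pm(w,Tw)\in P$. Conversely, if $\pm(w,y)\in P$, then (2.1) with $t=\pm1$ gives $y=Tw$. Thus the graph of $T$ is the subspace $P\cap(-P)$, and $T$ is linear. ∎

The following standard fact is needed only in passing from saddle points to solutions.

**Corollary 2.1.1.**

If $z_0\notin-K$, there is $r\in K^+$ with $r(z_0)>0$.

*Proof.*

Take $k_0\in core(K)$. As $K$ is algebraically closed, $u=z_0-\delta k_0\notin-K$ for some $\delta>0$. The cone

$$P=\{(k+su-tk_0,\ t):k\in K,\ s\geqq0,\ t\in\mathbb R\}\subset Z\times\mathbb R$$

projects onto $Z$. If the first coordinate vanished with some $t<0$, then $-su=k-tk_0\in core(K)$. This would give $-(s+\eta)u\in K$ for some $\eta>0$, which is false. So $P$ is consistent.

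With $r=-T$, Proposition 2.1.1 gives $t+r(k+su-tk_0)\geqq0$ for all these $k,s,t$. Hence $r\in K^+$, $r(k_0)=1$ and $r(u)\geqq0$, so that $r(z_0)\geqq\delta$. ∎

### 2.2. The Saddle Point Theorems

We begin with the facts that need no constraint qualification. The arguments for them are Vályi's, written once for all tolerance sets.

**Proposition 2.2.1.**

(a) Let $(x_0,R_0,S_0)$ be a $G$-saddle point and put $d=-R_0h(x_0)$. Then $x_0\in F$, $-d\in G$, and $f(x)-f(x_0)+d\in G$ for all $x\in F$.

(b) Let $x_0\in F$, $R_0\in L^+(Z,Y)$ and $S_0\in L(V,Y)$. If $\Phi(x,R_0,S_0)-f(x_0)\in G$ for all $x\in\Delta$, then $(x_0,R_0,S_0)$ is a $G$-saddle point.

*Proof.*

(a) Choose $c\in C$ with $-c\notin G$. If $x_0\notin F$, there are $r\in K^+$ and $s\in V'$ with $r(h(x_0))+s(l(x_0))=1$. This follows from Corollary 2.1.1 if $h(x_0)\notin-K$, and from linear algebra if $l(x_0)\neq0$. For $R=R_0+r(\cdot)c$ and $S=S_0+s(\cdot)c$ the difference in (ii) equals $-c$, a contradiction.

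So $x_0\in F$ and $\Phi(x_0,R_0,S_0)=f(x_0)-d$. Condition (ii) with $(R,S)=(0,0)$ gives $-d\in G$. The last claim follows from (i), since $f(x)\geqq\Phi(x,R_0,S_0)$ on $F$.

(b) Feasibility gives $\Phi(x_0,R,S)\leqq f(x_0)$, and therefore

$$\Phi(x,R_0,S_0)-\Phi(x_0,R,S)\in G+C\subset G.$$

Take $(R,S)=(R_0,S_0)$ for (i), and $x=x_0$ for (ii). ∎

**Theorem 2.2.1** (V-2.2.1).

If $(x_0,R_0,S_0)$ is an $S(e)$-saddle point, then $x_0$ is an $S(2e)$-solution.

*Proof.*

By Proposition 2.2.1(a), $x_0\in F$, $d\leqq e$, and $f(x)-f(x_0)\geqq-e-d\geqq-2e$ on $F$. ∎

**Definition 2.2.1.**

The *algebraic Slater-Uzawa condition* holds if one of the following does:

(A) some $x_1\in rcore(\Delta)$ satisfies $-h(x_1)\in rcore(K)$ and $l(x_1)=0$;

(B) there is no linear constraint, i.e. $l=0$, and some $x_1\in\Delta$ satisfies $-h(x_1)\in rcore(h(\Delta)+K)$.

We denote by $Q\subset Z\times V$ the convex cone generated by $K\times\{0\}$ and the points $(h(x),l(x))$, $x\in\Delta$.

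**Proposition 2.2.2.**

Under the algebraic Slater-Uzawa condition $Q$ is a linear subspace.

*Proof.*

Put $H=K$ in case (A) and $H=h(\Delta)+K$ in case (B), so that $H\times\{0\}\subset Q$. Since $H$ contains a translate of $K$, its affine hull is $Z$, and $-h(x_1)\in core(H)$. Given $z\in Z$, we thus have $\delta z-h(x_1)\in H$ for some $\delta>0$. Adding $(h(x_1),0)\in Q$ shows that $(z,0)\in Q$.

Consequently $Q=Z\times Q_V$, where $Q_V$ is the convex cone generated by $l(\Delta)$. In case (B), $Q_V=\{0\}$. In case (A), for each $x\in\Delta$ some point $x_1+\delta(x_1-x)$ with $\delta>0$ lies in $\Delta$, and its image is $-\delta l(x)$. Hence $Q_V=-Q_V$. ∎

We can now prove the Farkas-Minkowski lemma.

**Theorem 2.2.2.**

Suppose that $Q$ is a linear subspace, $\mu\in Y$, and $f(x)\geqq\mu$ for all $x\in F$. Then there are $R_0\in L^+(Z,Y)$ and $S_0\in L(V,Y)$ with

$$f(x)+R_0h(x)+S_0l(x)\geqq\mu\qquad\forall x\in\Delta. \tag{2.2}$$

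*Proof.*

Let $P\subset(Z\times V)\times Y$ be the convex cone of all points

$$\Big(k+\sum t_ih(u_i),\ \ \sum t_il(u_i),\ \ \sum t_i\big(f(u_i)-\mu\big)\Big),$$

where $k\in K$, $u_i\in\Delta$, $t_i\geqq0$ and the sums are finite. Its projection is $Q$.

Suppose that the first two coordinates vanish. If all $t_i$ are zero, so is the third. Otherwise scale so that $\sum t_i=1$, and put $x=\sum t_iu_i\in\Delta$. Then $h(x)\leqq-k\leqq0$ and $l(x)=0$, so $x\in F$. The third coordinate is therefore at least $f(x)-\mu\geqq0$, and $P$ is consistent.

Take $T$ from Proposition 2.1.1 and write $-T(z,v)=R_0z+S_0v$. The points $(k,0,0)\in P$ give $R_0k\geqq0$. The points $(h(x),l(x),f(x)-\mu)\in P$ give (2.2). ∎

**Theorem 2.2.3** (the main theorem, V-2.2.5).

Suppose that the algebraic Slater-Uzawa condition holds and that $x_0$ is an $S(e)$-solution of $(MP)$. Then there are $R_0\in L^+(Z,Y)$ and $S_0\in L(V,Y)$ such that $(x_0,R_0,S_0)$ is an $S(e)$-saddle point.

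*Proof.*

By Proposition 2.2.2, Theorem 2.2.2 applies with $\mu=f(x_0)-e$. Then (2.2) is the hypothesis of Proposition 2.2.1(b) for $G=-e+C$. ∎

**Remark 2.2.1.**

Compared with the two-stage route described in the Introduction, the following steps have disappeared.

(a) No perturbation function, directional derivative or sublinear operator is constructed. The single infimum is used only through its definition, and no rule for adding infima is needed.

(b) No partial operator is extended by a dimension, as in the classical proof of the Hahn-Banach-Kantorovich theorem (sketched in Rutsky (2012), Section 1). The alternative proof by minimal sublinear operators must check finiteness and sublinearity for the infimum of a chain, and again for an auxiliary operator that tests minimality. Here these two steps are taking a union and adding a line.

(c) Linearity requires no computation, because $P\cap(-P)$ is a subspace. Positivity of $R_0$ requires no limiting argument, because $K$ is among the generators.

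**Remark 2.2.2.**

Some argument of Hahn-Banach strength is unavoidable (compare Nehse (1978)). Let $p:X\to Y$ be sublinear and let $T_1\in L(X,Y)$ satisfy $T_1\leqq p$ on a subspace $M$. Apply Theorem 2.2.3 with $f=p-T_1$, $Z=\mathbb R$, $h=-1$, $l:X\to X/M$ the quotient map, $x_0=0$ and $e=0$. Then $T_1-S_0l$ agrees with $T_1$ on $M$ and is dominated by $p$ everywhere. So every complete proof of the main theorem also proves the Hahn-Banach-Kantorovich theorem.

### 2.3. Continuous Multipliers

Theorem V-2.2.6 asserts that $R_0$ and $S_0$ can be chosen continuous under the following assumptions.

(T) $Y$ and $Z$ are ordered topological vector spaces and $C$ is normal, i.e. $Y$ has a base of order-convex neighbourhoods of $0$. The topological vector space $X$ is completely metrizable, $V$ is a Hilbert space, and $l(X)$ is closed. Some $x_1\in int(\Delta)$ satisfies $-h(x_1)\in int(K)$ and $l(x_1)=0$.

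**Remark 2.3.1.**

As printed, these assumptions include no continuity of the data, and they do not suffice. Take $X=V=\ell^2$, $Y=Z=\mathbb R$, $h=-1$, $l$ the identity, and $f$ a discontinuous linear functional. Then $x_0=0$ is a solution. At an approximate saddle point $f+S_0$ is bounded from below, which forces $S_0=-f$. Zălinescu (2013) uses the same device against similar statements.

**Theorem 2.3.1.**

Assume (T), and in addition that $l$ is continuous and that $f$ and $h$ are continuous at $x_1$. Then every $S(e)$-solution $x_0$ belongs to an $S(e)$-saddle point $(x_0,R_0,S_0)$ with $R_0$ and $S_0$ continuous.

*Proof.*

Condition (A) holds, so we have (2.2) with $\mu=f(x_0)-e$. Let $N$ be an order-convex neighbourhood of $0$ in $Y$, and let $k_0\in int(K)$. For small $\delta>0$ we have $\pm\delta R_0k_0\in N$. Then $R_0$ maps the order interval $[-\delta k_0,\delta k_0]$, a neighbourhood of $0$, into $N$. So $R_0$ is continuous.

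The map $g(u)=f(x_1+u)+R_0h(x_1+u)-\mu$ is therefore continuous at $0$. For fixed $t>0$ and $u$ near $0$, (2.2) gives

$$-g(tu)/t\ \leqq\ S_0l(u)\ \leqq\ g(-tu)/t.$$

Fix $t$ with $\pm g(0)/t\in int(N)$. For $u$ near $0$ both bounds lie in $N$, and hence so does $S_0l(u)$. Thus $S_0l$ is continuous.

A continuous linear surjection between completely metrizable topological vector spaces is open (Rudin (1991), 2.11–2.12). Hence $S_0$ is continuous on $l(X)$. Composing it with the orthogonal projection onto $l(X)$ makes it continuous on $V$ and preserves (2.2). Proposition 2.2.1(b) completes the proof. ∎

## 3. NON-DOMINATED OPTIMA

### 3.1. The Tolerance Sets

**Definition 3.1.1.**

The Pareto, weak Pareto and scalarized notions correspond to the following sets:

$$
\begin{aligned}
P(e):&\quad G=Y\setminus\big(-e-(C\setminus\{0\})\big),\\
WP(e):&\quad G=Y\setminus\big(-e-core(C)\big),&&\text{where } core(C)\neq\emptyset,\\
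P(y^*,\varepsilon):&\quad G=\{y:y^*(y)\geqq-\varepsilon\},&&\text{where } y^*\in C^+\setminus\{0\}.
\end{aligned}
$$

**Remark 3.1.1.**

These are tolerance sets. The inclusion $G+C\subset G$ holds because $C\setminus\{0\}$ and $core(C)$ are stable under addition of $C$, and $y^*$ is positive. The first two sets visibly omit points of $-C$. For the third, $Y=C-C$ provides $c\in C$ with $y^*(c)=1$, and $-(\varepsilon+1)c\notin G$.

In the excluded case $y^*=0$, Theorem 3.2.2 below holds trivially with zero multipliers, while a saddle point need not be feasible.

### 3.2. Saddle Point Theorems

**Theorem 3.2.1** (V-3.2.1).

If $(x_0,R_0,S_0)$ is a $P(e)$- or $WP(e)$-saddle point, then $x_0$ is a solution of the same type with error $e-R_0h(x_0)$. If it is a $P(y^*,\varepsilon)$-saddle point, then $x_0$ is a $P(y^*,2\varepsilon)$-solution.

*Proof.*

By Proposition 2.2.1(a), $x_0\in F$ and $f(x)-f(x_0)\in G-d$ on $F$. In the first two cases $G-d$ is the tolerance set with error $e+d$. In the third it has error $\varepsilon+y^*(d)$, which is at most $2\varepsilon$ because $-d\in G$. ∎

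**Theorem 3.2.2** (V-3.2.2).

Under the algebraic Slater-Uzawa condition, every $P(y^*,\varepsilon)$-solution $x_0$ belongs to a $P(y^*,\varepsilon)$-saddle point $(x_0,R_0,S_0)$.

*Proof.*

Apply Theorem 2.2.2 to the real objective $y^*\circ f$ on $\Delta$, with $\mu=y^*(f(x_0))-\varepsilon$. Let $r\in K^+$ and $s\in V'$ be the multipliers. Following Vályi, take $c\in C$ with $y^*(c)=1$ and put

$$R_0=r(\cdot)c,\qquad S_0=s(\cdot)c. \tag{3.1}$$

Then $y^*(\Phi(x,R_0,S_0)-f(x_0))\geqq-\varepsilon$ on $\Delta$, and Proposition 2.2.1(b) applies. ∎

For weak solutions we use an auxiliary problem of the type introduced by Pascoletti and Serafini (1984). This removes the separation step by which Vályi first obtains a functional $y^*$.

**Theorem 3.2.3** (V-3.2.3).

Suppose that the algebraic Slater-Uzawa condition holds and $core(C)\ne\emptyset$. Then every $WP(e)$-solution $x_0$ belongs to a $WP(e)$-saddle point $(x_0,R_0,S_0)$.

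*Proof.*

Fix $c\in core(C)$. Consider minimizing $t$ over the convex set

$$\Delta'=\{(x,t)\in\Delta\times\mathbb R: f(x)-f(x_0)+e\leqq tc\}$$

subject to $h(x)\leqq0$ and $l(x)=0$. Every $x\in\Delta$ occurs in some pair of $\Delta'$, so this problem has the same cone $Q$ as $(MP)$. A feasible pair has $t\geqq0$, since otherwise $f(x)-f(x_0)+e\in-core(C)$ with $x\in F$.

Theorem 2.2.2 gives $r\in K^+$ and $s\in V'$ with

$$t+\rho(x)\geqq0\quad\text{on }\Delta',\qquad\text{where }\rho(x)=r(h(x))+s(l(x)). \tag{3.2}$$

Define $R_0$ and $S_0$ by (3.1), so that $\Phi(x,R_0,S_0)=f(x)+\rho(x)c$. Suppose that $\Phi(x,R_0,S_0)-f(x_0)+e\in-core(C)$ for some $x\in\Delta$. This vector is then $\leqq-\delta c$ for some $\delta>0$. Hence $(x,-\delta-\rho(x))\in\Delta'$, contrary to (3.2). So Proposition 2.2.1(b) applies. ∎
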